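# Convergence of Circulant Preconditioned Conjugate Gradients for Toeplitz Systems Estimated from Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circulant preconditioned conjugate gradients converge superlinearly on the covariance matrices of many stationary signals. We study what happens when the $n\times n$ matrix is estimated from only $M\approx mn$ samples of a real, complex or quaternion Gaussian signal whose covariance is bounded above and below. The number $\tau$ of iterations needed to bring the preconditioned residual below $\varepsilon$ stays bounded in probability as $n\to\infty$. If $n\to\infty$ and then $\varepsilon\to0$, T. Chan's preconditioner gives
$$\log\tau\le(1+o(1))\sqrt{8\log(1+1/m)\log(1/\varepsilon)}.$$
When the target contains independent Gaussian noise or the initial guess is Gaussian, this bound is attained for real and complex signals, and attained up to a factor $\sqrt2$ for quaternion signals. The convergence is then slower than geometric, and the same bounds hold without preconditioning. We also construct a circulant preconditioner of the same cost for which 8 is replaced by 2.

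## 1 Introduction

We begin with notation. The symbol $\mathbb F$ stands for the real field $\mathbb R$, the complex field $\mathbb C$ or the quaternion algebra $\mathbb Q$. For $\mathbb R$ and $\mathbb C$ we put $d=1$ and $\chi(q)=q$. For $\mathbb Q$ we put $d=2$ and
$$\chi(q_1+q_2\mathtt j)=\begin{pmatrix}q_1&q_2\\-\bar q_2&\bar q_1\end{pmatrix},\qquad q_1,q_2\in\mathbb C .$$
A matrix over $\mathbb F$ is identified with its entrywise image under $\chi$, and a vector $(a_s)$ with $(\chi(a_s)e_1)$. Covariances always refer to real coordinates. We write $A\preceq B$ if $B-A$ is positive semidefinite.

### 1.1 Circulant Preconditioners for Sampled Signals

Let $x_0,\dots,x_{M-1}\in\mathbb F$ be samples of a signal, extended by zero. Put $N=M+n-1$ and $T=(x_{t-s})_{0\le t<N,\,0\le s<n}$. The correlation windowing method fits a filter $a$ by minimizing $\|Ta-y\|$. This gives the positive definite Toeplitz system
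$$Ra=r,\qquad R=\tfrac1MT^*T,\qquad r=\tfrac1MT^*y. \tag{1}$$
Linear prediction is the case $y_t=x_{t+1}$. T. Chan's preconditioner [3] is the circulant $S^{\rm Ch}$ whose first column has entries $((n-s)R_{s,0}+sR_{0,n-s})/n$.

Pan and Ng [10] block-diagonalized quaternion circulants, so that one step of the preconditioned conjugate gradient method (PCG) costs $O(n\log n)$ operations over $\mathbb Q$ as well. They tested it on (1) with $M=2n,4n,8n$. Their iteration counts grow with $n$: one row reads $25,27,30,33$ for $n=100,200,400,800$. The available convergence theory uses exact covariances [7] or very long samples [8]. It does not say whether these counts stay bounded, or how they depend on the accuracy.

### 1.2 The Contribution

We answer both questions under the following assumptions.

**(A1)** $M/n\to m\in(0,\infty)$, and $x\in\mathbb F^M$ is a centered Gaussian vector whose covariance satisfies $c_0I\preceq\Sigma\preceq C_0I$ for fixed $c_0,C_0>0$.

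**(A2)** The target is $y_t=\sum_{s\in\mathbb Z}x_{t-s}h_s+\sigma\eta_t$, where $h$ is deterministic and $\sum|h_s|\le C_0$. The initial guess is $a^{(0)}=\sigma'n^{-1/2}g$. Here $\sigma,\sigma'\ge0$ are fixed, $\eta$ and $g$ are standard Gaussian vectors, and $x,\eta,g$ are independent.

These assumptions cover linear prediction and system identification for stationary Gaussian autoregressions with nondegenerate innovations.

Let $\langle u\rangle=1+\operatorname{dist}(u,n\mathbb Z)$. We define a new circulant $S^\varpi$ by multiplying entry $s$ of the first column of $S^{\rm Ch}$ by
$$\sum_{i=0}^{n-1}\varpi(i)\cos\frac{2\pi is}{n},\qquad \varpi(u)=\frac1{\langle u\rangle\log^2(1+\langle u\rangle)}. \tag{2}$$
This takes one more FFT. For $S\in\{I,S^{\rm Ch},S^\varpi\}$, let $a^{(k)}$ be the PCG iterates in exact arithmetic, and put
$$\tau(\varepsilon)=\min\{k:\|S^{-1/2}(r-Ra^{(k)})\|\le\varepsilon\},\qquad L=\log(1+1/m).$$
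As $n\to\infty$ and then $\varepsilon\to0$, we prove the following bounds in probability on the ratio $\log^2\tau(\varepsilon)\big/\big(L\log(1/\varepsilon)\big)$.

| Preconditioner | Upper bound | Lower bound if $\sigma+\sigma'>0$ |
|---|---|---|
| $I$ or $S^{\rm Ch}$, over $\mathbb R$ or $\mathbb C$ | $8+o(1)$ | $8-o(1)$ |
| $I$ or $S^{\rm Ch}$, over $\mathbb Q$ | $8+o(1)$ | $4-o(1)$ |
| $S^\varpi$, over $\mathbb R$, $\mathbb C$ or $\mathbb Q$ | $2+o(1)$ | not claimed |

In particular, PCG reaches any fixed accuracy in $O(n\log n)$ operations, in probability. When $\sigma+\sigma'>0$, T. Chan's preconditioner does not give even geometric convergence, and $S^\varpi$ is asymptotically faster over all three algebras.

Section 2 gives a local lower bound for $R$. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 lists what remains open.

### 1.3 Remarks

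For well-conditioned sample covariance matrices with independent entries, conjugate gradients converge geometrically [4, 11]. Toeplitz data matrices behave differently. Their limiting spectra were studied in [1]. Onatski and Kargin [9] used frequency-localized windows to show that the least singular value of related rectangular matrices tends to zero. Our test vector in Lemma 6 refines their idea, using Dolph's windows [5].

Extreme eigenvalues do not determine $\tau$. One also has to control the weight of the right-hand side on the small eigenvalues, and to exclude gaps in the spectrum. The second step is analogous to lower bounds for the density of states of random Schrödinger operators [6]. Potential theory is a standard tool for conjugate gradients [2]. The slow decay in (2) is suggested by Muckenhoupt's condition for the Hilbert transform.

## 2 Toeplitz Matrices of Sampled Signals

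### 2.1 Preliminaries

Constants $C,c>0$ may depend on the constants in (A1), (A2) and on small parameters $\delta,\gamma$. The iteration number $k$ is large, and $n$ is large in terms of $k$. An event holds *with high probability* if the lower limit of its probability as $n\to\infty$ tends to 1 as $k\to\infty$, or as $\varepsilon\to0$.

Integrals are over $\mathbb R/n\mathbb Z$, and $e(u)=\exp(2\pi\mathtt iu/n)$. For $a\in(\mathbb C^d)^n$ put
$$X(u)=\frac1{\sqrt M}\sum_t\chi(x_t)e(tu),\quad a(u)=\frac1{\sqrt n}\sum_sa_se(su),\quad D_{n'}(u)=\frac1{n'}\sum_{s=0}^{n'-1}e(su),\quad D=D_n .$$
Then $|D(u)|\le C/\langle u\rangle$ and
$$\|a\|^2=\int|a|^2=\sum_{i=0}^{n-1}|a(i)|^2,\qquad a(u)=\sum_ia(i)D(u-i),\qquad a^*Ra=\int|Xa|^2 .$$
Thus $Ra=P(X^*Xa)$, where $P$ projects onto the frequencies $0,\dots,n-1$.

In complex form, the block diagonalization of [10] says that a circulant acts by $a(i)\mapsto S_ia(i)$ with $d\times d$ blocks. Here
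$$S_i^{\rm Ch}=\int|D(u-i)|^2X^*X\,du,\qquad S_i^\varpi=\sum_{i'}\varpi(i-i')S^{\rm Ch}_{i'}\succeq c\int\varpi(u-i)X^*X\,du. \tag{3}$$

We use some classical facts on trigonometric polynomials [14]. If $F$ has frequencies in $[-Cn,Cn]$, the de la Vallée Poussin kernel gives
$$|F(v)|^2\le C\int\langle u-v\rangle^{-2}|F(u)|^2du. \tag{4}$$
If its frequencies lie in $[-Cn/\ell,Cn/\ell]$ and the circle is divided into arcs $J$ with lengths in $[\ell,2\ell]$, then
$$\sum_J\sup_J|F|^2\le \frac C\ell\int|F|^2. \tag{5}$$
By duality, $\|PF\|^2\le C\sum_i(\int_i^{i+1}|F|)^2$ for every integrable $F$. Finally, uniformly for $2\le q\le8$, $P$ is bounded on $L^q$ (M. Riesz), and $\int|a|^q$ is comparable with $\sum|a(i)|^q$ (Marcinkiewicz–Zygmund).

Put $G=S^{-1/2}$ and $A=GRG$. By (A2),
$$b:=\sqrt n\,G(r-Ra^{(0)})=GP(X^*XH+X^*Y), \tag{6}$$
where $H(u)=\sum\chi(h_s)e_1e(su)-\sigma'g(u)$ and $Y(u)=\sigma M^{-1/2}\sum\chi(\eta_t)e_1e(tu)$. Both functions are independent of $x$, and each of their moments is bounded uniformly in $u$ and $n$.

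Let $\rho_k^2$ be the minimum of $n^{-1}\|f(A)b\|^2$ over real polynomials with $\deg f\le k$ and $f(0)=1$. The vectors $G(r-Ra^{(l)})$ are orthogonal, so $\rho_k^{-2}$ is the sum of their inverse squared norms over $l\le k$. Hence
$$\rho_k\le\min_{l\le k}\|G(r-Ra^{(l)})\|\le\sqrt{k+1}\,\rho_k. \tag{7}$$

**Lemma 1.** *Let $J$ be an arc of length $\ell\in[1,n]$. Outside an event of probability $Ce^{-c\ell}$,*
$$\int_J\|X\|_F^2\le C_1\ell,\qquad \int_J\sin^2(\pi u)X^*X\,du\succeq c\ell I. \tag{8}$$
*Moreover, $\mathbb P(\operatorname{tr}S_i>\ell)+\mathbb P(S_i\not\succeq s_\ell I)\le Ce^{-c\ell}$, where $s_\ell=1$, $c/\ell$, $c/\log^2(2\ell)$ for $S=I$, $S^{\rm Ch}$, $S^\varpi$ respectively.*

*Proof.* The entries in (8) are Gaussian quadratic forms with operator norm at most $C$ and nuclear norm at most $C\ell$. Also $\mathbb E|X(u)v|^2\ge c|v|^2$, because $|\chi(q)v|=|q||v|$. Bernstein's inequality gives (8).

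On the arc centered at $i$ we have $|D(u-i)|^2\ge c\ell^{-2}\sin^2(\pi u)$ and $\varpi(u-i)\ge c/(\ell\log^2(2\ell))$. So (3) and (8) give the lower bounds for $S_i$. The trace of $S_i$ is constant or a nonnegative quadratic form with bounded mean, so it has an exponential tail. ∎

Let $\mathcal O$ be the event that $\sup\|X\|\le\log n$ and $S\succeq(\log n)^{-2}I$. By (4) and Lemma 1, $\mathbb P(\mathcal O)\to1$. The $L^q(\mathbb P)$ norms of $X(u)$ and $1_{\mathcal O}G_i$ are at most $C\sqrt q$.

### 2.2 A Local Lower Bound

Call $j\in\mathbb Z_n$ *regular* if $\langle2j\rangle\ge\sqrt n$. Only $o(n)$ indices are not regular.

**Definition 1.** A *splitting of size $\Theta$* is a family of decompositions $x=x^{(j)}+\Phi_j\xi_j$ with $\sum_j\Phi_j\Phi_j^T\preceq\Theta I$. Here $\Phi_j$ is deterministic, and $\xi_j$ is a standard real Gaussian vector of dimension at most $\Theta$, independent of $(x^{(j)},\eta,g)$. Events $B_j$ determined by $x$ are *$\beta$-rare* for the splitting if $\mathbb P(B_j\mid x^{(j)})\le\beta$.

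**Lemma 2.** *Let $\delta>0$, let $\lambda$ be small, and let $n\ge n_0(\lambda)$. For regular $j$ there are events $B_j$, which are $\exp(-(1-\delta)\log^2\lambda/(4L))$-rare for a splitting of size $1/\lambda$, such that outside $B_j$ every $a$ satisfies*
$$|a(j)|^2\le\int\langle u-j\rangle^{-2}\big(\lambda^{-1}|Xa|^2+\lambda^2|a|^2\big)du. \tag{9}$$

*Proof.* Put $\theta=\frac12\log(1/\lambda)$ and $K=\lfloor\theta/L\rfloor$. For $l<K$, let $\psi_l$ be the orthonormal polynomials of the uniform probability on $\{0,\dots,M-1\}$. After rescaling, they converge to the orthonormal Legendre polynomials $\mathcal L_l$ on $[0,1]$.

Let $\zeta_l(t)$ be $\mathcal L_l(t/N)$ times a smooth cutoff which equals 1 on $[0,N]$ and vanishes at distance $N/K^2$ from it. Put
$$\Psi_l(u)=\frac1M\sum_{t=0}^{M-1}\psi_l(t)e(tu),\qquad Z_l(u)=\frac1n\sum_t\zeta_l(t)e(-tu).$$
Markov's polynomial inequality and summation by parts give $|\Psi_l|\le\min(1,K^C/\langle u\rangle)$ and $|Z_l|\le K^C\langle u\rangle^{-4}$.

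Suppose (9) fails, and normalize $|a(j)|=1$. Write $F(u)=a(j)^*a(j+u)=\sum_{s<n}F_se(su)$, so that $\sum F_s=1$. By (4),
$$|F(u)|\le C\lambda^{-1}\langle u\rangle,\qquad |F(u)|\le C\lambda^{1/2}\langle u\rangle\|X(j+u)^{-1}\|. \tag{10}$$
Consider the $K\times K$ matrix with entries
$$\int Z_lF\Psi_{l'}=\frac1M\sum_t\psi_{l'}(t)\sum_sF_s\zeta_l(t+s).$$
On $[0,M-1]$ the inner sum is a polynomial of degree $l$ with the same leading coefficient as $\mathcal L_l(t/N)$. The matrix is therefore triangular. Its diagonal does not depend on $a$ and tends to $(e^{-lL})_{l<K}$. By Andréief's identity, the integral form of the Cauchy–Binet formula,
$$e^{-K^2L/2}\le K^{CK}\int|\det\Psi(\mathbf u)|\prod_{i=1}^K|F(u_i)|\langle u_i\rangle^{-4}\,d\mathbf u,\qquad\Psi(\mathbf u)=(\Psi_l(u_i))_{i,l}.$$

Let $\mathcal U$ be the set where all $\langle u_i\rangle\le Q$ and $|\det\Psi(\mathbf u)|\ge1/Q$. By the first bound in (10), its complement contributes at most half of the left side, for some $Q=Q(\lambda)$ independent of $n$. The second bound then yields
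$$\Xi_j:=\int_{\mathcal U}|\det\Psi(\mathbf u)|\prod_i\|X(j+u_i)^{-1}\|\langle u_i\rangle^{-3}d\mathbf u\ \ge\ K^{-CK}e^{K\theta-K^2L/2}. \tag{11}$$
Define $B_j$ to be the event (11).

For the splitting, let each real component of $\Phi_j\xi_j$ be $c_1M^{-1/2}\operatorname{Re}\sum_l\xi_{j,l}\psi_l(t)e(-jt)$. The coefficients are standard complex Gaussians, independent across $l$ and across components. For small $c_1$ the covariance is at most $c_0I$, so the decomposition exists on an enlarged probability space. Its size is at most $K^C$ by (5).

The transform of this component at $j+u$ is
$$\frac{c_1}2\sum_l\big(\xi_{j,l}\Psi_l(u)+\bar\xi_{j,l}\Psi_l(u+2j)\big).$$
On $\mathcal U$, the second matrix is $o(1)$ because $j$ is regular, while $\Psi(\mathbf u)^{-1}$ is bounded independently of $n$. Moreover, $\chi(1),\chi(\mathtt i),\chi(\mathtt j),\chi(\mathtt k)$ form an orthogonal basis of $\mathbb C^{2\times2}$. Comparing covariances, we see that, given $x^{(j)}$, the family $(X(j+u_i))_i$ is distributed as $(c\sum_l\Psi_l(u_i)\mathsf G_l)_i$ plus an independent term. Here the $\mathsf G_l$ are independent standard complex Gaussian $d\times d$ matrices.

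For $1\le s<2$, $\alpha>0$ and any matrix $B$, we have $\mathbb E\|(B+\alpha\mathsf G)^{-1}\|^s\le C_s\alpha^{-s}$. Indeed, the norm of a row of the inverse is the reciprocal of the distance from a column to the span of the others. Factor $\Psi(\mathbf u)$ as a lower triangular matrix times a unitary one, and integrate successively, starting from the last variable. This gives
$$\mathbb E\Big[\prod_i\|X(j+u_i)^{-1}\|^s\,\Big|\,x^{(j)}\Big]\le C_s^K|\det\Psi(\mathbf u)|^{-s}.$$
By Minkowski's inequality, $\mathbb E[\Xi_j^s\mid x^{(j)}]\le C_s^K$. Hence $\mathbb P(B_j\mid x^{(j)})\le\exp(-s\theta^2/(2L)+O(\theta\log\theta))$. Take $s$ close to 2. ∎

Let $\nu_n(J)$ be the number of eigenvalues of the complex matrix $A$ in $J$, divided by $n$.

**Lemma 3.** *(a) For small $\lambda$, $\limsup_n\mathbb E\nu_n([0,\lambda])\le e^{-c\log^2\lambda}$.*

*(b) $\mathbb E1_{\mathcal O}\operatorname{tr}A^q\le C_qn$ for every positive integer $q$.*

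*(c) For bounded Lipschitz $\phi$, $\int\phi\,d\nu_n-\mathbb E\int\phi\,d\nu_n\to0$ in probability.*

*Proof.* (a) Apply Lemma 2 with $\lambda^{1/2}$. Require $a(j)=0$ whenever $j$ is not regular, $B_j$ occurs, or $\operatorname{tr}S_j>\lambda^{-1/4}$. The expected number of conditions is at most $n(e^{-c\log^2\lambda}+o(1))$. For such $a\neq0$, summing (9) gives $a^*Ra\ge c\lambda^{1/2}\|a\|^2>\lambda a^*Sa$. Apply the min–max principle.

(b) By Hölder's inequality, $\operatorname{tr}A^q\le(\operatorname{tr}G^{4q}\operatorname{tr}R^{2q})^{1/2}$. By Jensen's inequality, $\operatorname{tr}R^{2q}\le\int\operatorname{tr}(X^*X)^{2q}$.

(c) For $x,x'\in\mathcal O$, we have $\|S-S'\|_F^2\le C\|R-R'\|_F^2\le C\int\|X^*X-X'^*X'\|_F^2$. Therefore $\|A-A'\|_F\le(\log n)^C\|x-x'\|$. By the Hoffman–Wielandt inequality, $\int\phi\,d\nu_n$ is $n^{-1/2}(\log n)^C$-Lipschitz on $\mathcal O$. Extend it to a bounded function with the same Lipschitz constant and use Gaussian concentration. ∎

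## 3 Upper Bounds on the Number of Iterations

### 3.1 Truncation and Resampling

Put $\ell=\lceil k\log^2k\rceil$ and divide the circle into arcs $J$ with lengths in $[\ell,2\ell]$. On each arc, let $\tilde X$ be the radial projection of $X$ onto the ball $\int_J\|\cdot\|_F^2\le C_1|J|$. This map is 1-Lipschitz in $L^2(J)$.

Define $\tilde R$ and $\tilde S$ from $\tilde X$, and raise all eigenvalues of $\tilde S$ below $s_\ell$ to $s_\ell$. Define $\tilde G,\tilde A,\tilde b$ accordingly, using (6).

**Lemma 4.** *(a) $\|\tilde A\|\le\Lambda$, where $\Lambda=C\ell$ for $S=I,S^{\rm Ch}$ and $\Lambda=C\log^3\ell$ for $S=S^\varpi$.*

*(b) Let $f$ have degree at most $k$ and coefficients bounded by $k^{Ck}$. Put $z=f(\tilde A)\tilde b$ and $w=\tilde Gz$. Then*
$$\mathbb E\sum_i|z(i)|^4\le nk^{Ck},\qquad\mathbb E1_{\mathcal O}\|f(A)b-z\|^2\le ne^{-k},\qquad\mathbb E|w^*(R-\tilde R)w|\le ne^{-k}.$$

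*Proof.* (a) By (5) for unit arcs, $\|\tilde R\|\le C\ell$. This settles $S=I$.

For the other cases, put $n'=\lceil n/\ell\rceil$ and $a^\natural(u)=\sum_ia(i)D(u-i)D_{n'}(u-i)$. Its coefficients are those of the periodic extension of $a$, multiplied by a trapezoid. The trapezoid equals 1 on $[n'-1,n)$ and vanishes outside $[0,n+n')$. Hence $a-a^\natural=F_1+e(nu)F_2$, where $F_1,F_2$ have degree below $n'$ and norm at most $\|a\|$. By (5),
$$\int|\tilde X(a-a^\natural)|^2\le C\|a\|^2\le Cs_\ell^{-1}a^*\tilde Sa .$$

Since $\sum_i|D_{n'}(u-i)|^2\le\ell$, the Cauchy–Schwarz inequality gives $|\tilde Xa^\natural|^2\le\ell\sum_i|D(u-i)|^2|\tilde Xa(i)|^2$. Since $\sum_i|DD_{n'}|^2(u-i)/\varpi(u-i)\le C\log^3\ell$, it also gives $|\tilde Xa^\natural|^2\le C\log^3\ell\sum_i\varpi(u-i)|\tilde Xa(i)|^2$. Integrate and use (3).

(b) Use $L^q$ norms for $\mathbb P\times du/n$. Each vector $A^lb$ or $\tilde A^l\tilde b$ with $l\le k$ arises from a function bounded in $L^8$ by $O(k)$ projections and multiplications. Every multiplier has $L^{Ck}$ norm at most $k^C$, on $\mathcal O$ in the case of $G$. Apply Hölder's inequality, increasing $1/q$ by $1/(Ck)$ at each step. With the Riesz and Marcinkiewicz–Zygmund inequalities, this bounds the $L^4$ norms of $z$ and $w$ by $k^{Ck}$.

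By Lemma 1, $X-\tilde X$, $X^*X-\tilde X^*\tilde X$ and $1_{\mathcal O}(G-\tilde G)$ have norm at most $Ce^{-c\ell}$ in each fixed $L^q$. Telescope $A^lb-\tilde A^l\tilde b$, and place the difference factor in $L^4$. This bounds its $L^2$ norm on $\mathcal O$ by $k^{Ck}e^{-c\ell}$. The last estimate follows from the $L^4$ bound on $w$ and the Cauchy–Schwarz inequality. ∎

The vector $b$ depends on the same data as $A$. The next lemma shows that the residual nevertheless cannot concentrate on rare events.

**Lemma 5.** *Suppose in addition that $|f|\le1$ on $[0,\Lambda]$. If the events $B_j$ are $\beta$-rare for a splitting of size $k^3$, then*
$$\mathbb E\sum_j1_{B_j}|z(j)|^2\le nk^C(\beta+e^{-k}).$$

*Proof.* Fix $j$. Let $\xi'$ be an independent copy of $\xi_j$, conditioned on $|\xi'|^2\le2k^3$. Primes denote objects built from $x'=x^{(j)}+\Phi_j\xi'$. The law of $x'$ is at most twice the law of $x$.

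Let $\kappa_j(i)$ be the integral, over the arc containing $[i,i+1]$, of the squared transforms of the columns of $\Phi_j$. (We take the arcs to have integer endpoints.) Definition 1 gives $\sum_i\kappa_j(i)\le k^C$ and $\sum_j\kappa_j(i)\le k^C$. Also
$$\int_i^{i+1}\|\tilde X-\tilde X'\|^2+\Big(\int_i^{i+1}\|\tilde X^*\tilde X-\tilde X'^*\tilde X'\|\Big)^2+\|\tilde G_i-\tilde G_i'\|^2\le k^C|\xi_j-\xi'|^2\kappa_j(i). \tag{12}$$
For the third term, we add to $\kappa_j$ its convolution with a summable majorant of the kernel in (3). This preserves both bounds on the sums.

Expand $f$ in the Chebyshev polynomials of $[0,\Lambda]$. The coefficients are at most 2. With $T_l,U_l$ denoting Chebyshev polynomials of the first and second kind,
$$T_l(B)-T_l(B')=U_{l-1}(B)(B-B')+2\sum_{i=1}^{l-1}U_{l-1-i}(B)(B-B')T_i(B').$$
Apply this to the rescaled $\tilde A,\tilde A'$, and write
$$\tilde A-\tilde A'=(\tilde G-\tilde G')\tilde R'\tilde G'+\tilde G(\tilde R-\tilde R')\tilde G'+\tilde G\tilde R(\tilde G-\tilde G').$$
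Treat $\tilde b-\tilde b'$ in the same way. Each difference now acts on a function of $(x',\eta,g)$ alone, and is followed by operators of norm at most $k^C$. By (12) and the dual form of (5),
$$\|z-z'\|^2\le k^C|\xi_j-\xi'|^2\sum_i\kappa_j(i)V_i(x',\eta,g).$$
Here $V_i$ is $\int_i^{i+1}|Y|^2$ plus the squared suprema over $[i,i+1]$ of $H$ and of $O(k)$ polynomials of norm at most $k^C\|\tilde b'\|$. The function $V_i$ does not depend on $j$, and $\sum_i\mathbb EV_i(x,\eta,g)\le nk^C$ by (5).

Finally, $\mathbb E[1_{B_j}(1+|\xi_j-\xi'|^2)\mid x^{(j)},\xi',\eta,g]\le k^C(\beta+e^{-k})$. Use $|z(j)|\le|z'(j)|+\|z-z'\|$, replace $x'$ by $x$ at the cost of a factor 2, and sum over $j$. ∎

### 3.2 Main Results

**Theorem 1.** *Assume (A1) and (A2), and let $\delta>0$. With high probability,*
$$\log\tau(\varepsilon)\le(1+\delta)\sqrt{8L\log(1/\varepsilon)}\quad\text{for }S=I,\ S^{\rm Ch},$$
$$\log\tau(\varepsilon)\le(1+\delta)\sqrt{2L\log(1/\varepsilon)}\quad\text{for }S=S^\varpi .$$

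*Proof.* Put $\lambda=\Lambda k^{-2}\log^6k$. Let $f$ be the Chebyshev polynomial of degree $k$ for $[\lambda,\Lambda]$, normalized by $f(0)=1$. It satisfies the hypotheses of Lemmas 4 and 5, and $|f|\le2e^{-2\log^3k}$ on $[\lambda,\Lambda]$.

Call a term *negligible* if its expectation is at most $ne^{-c\log^3k}$. Then, up to a negligible term,
$$w^*Rw\le\lambda\|z\|^2. \tag{13}$$

Take the events $B_j$ of Lemma 2 for $\lambda_1=C_2\lambda\log^3k$. Call $j$ *good* if it is regular, $B_j$ fails, and $\operatorname{tr}S_j\le\log^3k$. For good $j$ we have $|z(j)|^2\le|w(j)|^2\log^3k$. Sum (9), and use (13) and $\|w\|^2\le\|z\|^2/s_\ell$. For large $C_2$ this gives, up to a negligible term,
$$\sum_{j\text{ good}}|z(j)|^2\le C\log^3k\,\Big(\frac\lambda{\lambda_1}+\frac{\lambda_1^2}{s_\ell}\Big)\|z\|^2\le\frac12\|z\|^2 .$$
It remains to estimate the other indices. Those that are not regular are negligible by Lemma 4(b). Those where $B_j$ occurs are covered by Lemma 5.

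For the last kind we may assume $S\ne I$. Write $x=\Sigma^{1/2}\xi$ and $\operatorname{tr}S_j=\xi^TQ_j\xi$. Then $Q_j\succeq0$, $\operatorname{tr}Q_j\le C$ and $\sum_jQ_j\preceq CI$. The spectral projections of the $Q_j$ for $[1/\ell,\infty)$ therefore define a splitting of size $C\ell$.

The event that the corresponding part of the form exceeds $\frac12\log^3k$ is $e^{-c\log^3k}$-rare, so Lemma 5 applies. The remaining part has bounded mean and norm at most $1/\ell$. It exceeds $\frac12\log^3k$ with probability at most $e^{-c\ell}$, so the fourth moment bound in Lemma 4(b) applies. Both contributions are negligible.

Combining these estimates with Lemma 4(b), we obtain
$$\limsup_n\mathbb E1_{\mathcal O}\rho_k^2\le\exp\big(-(1-o(1))\log^2\lambda/(4L)\big)\qquad(k\to\infty).$$
Here $\lambda=k^{-1+o(1)}$ for $I$ and $S^{\rm Ch}$, and $\lambda=k^{-2+o(1)}$ for $S^\varpi$. Markov's inequality and (7) complete the proof. ∎

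**Remark 1.** Since $\tau$ is monotone in $\varepsilon$, it is bounded in probability as $n\to\infty$ for every fixed $\varepsilon$. This includes linear prediction started from zero, where $\sigma=\sigma'=0$.

## 4 Lower Bounds on the Number of Iterations

In this section $S$ is $I$ or $S^{\rm Ch}$.

### 4.1 Absence of Spectral Gaps

Let $\mathcal T_M(F)$ be the $M\times M$ Toeplitz matrix with symbol $F$. We use the monotone form of the strong Szegő theorem [13, Chapter 6]. For real continuous $\phi$ with Fourier coefficients $\hat\phi_l$,
$$\log\det\mathcal T_M(e^\phi)\le M\hat\phi_0+\sum_{l\ge1}l|\hat\phi_l|^2. \tag{14}$$

**Lemma 6.** *Let $\delta>0$, $\theta\ge1$ and $n\ge n_0(\theta)$. There is a scalar polynomial $a$ of degree below $n$ such that $|a(0)|\ge ce^\theta$, $|a(u)|\le Ce^\theta\langle u\rangle^{-2}$ everywhere, $|a(u)|\le C\langle u\rangle^{-2}$ for $\langle u\rangle\ge C\theta$, and*
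$$\log\det(I+\mathcal T_M(|a|^2))\le(1+\delta)\theta^2/L+C.$$

*Proof.* Choose an integer $Q$ and $\Delta<1/Q$ such that, with $m_i=m+i\Delta$, the sum $L'=\Delta\sum_{i=1}^Q1/m_i$ is at least $L/(1+\delta)$. Put
$$r_i=\frac\theta{\pi L'm_i},\qquad\varphi(u)=\pi\Delta\sum_i\sqrt{(r_i^2-u^2)_+},$$
so that $\varphi(0)=\theta$. With $n'=\lfloor(1-Q\Delta)n/2\rfloor$, let $a$ be a unimodular factor times
$$D_{n'}(u)^2\prod_{i=1}^Q\frac12T_{\lfloor\Delta n\rfloor}\Big(\frac{\cos(\pi u/n)}{\cos(\pi r_i/n)}\Big).$$
The factor is chosen to make $a$ a polynomial in $e(u)$, whose degree is then below $n$.

The $i$th Chebyshev factor is bounded by 1 for $r_i\le|u|\le n/2$. It tends uniformly to $\cosh(\pi\Delta\sqrt{r_i^2-u^2})$ on $|u|\le r_i$. Hence $|a|\le e^\varphi|D_{n'}|^2$, and the pointwise claims follow.

Next, $1+|a|^2\le e^{2\varphi}+|D_{n'}|^4$. The last term has a Toeplitz matrix of bounded trace, so it adds at most $C$ to the logarithm of the determinant. For $\phi=2\varphi$, the right side of (14) tends to $2m\int\varphi+\pi^{-1}\int\varphi\,|\partial|\varphi$, where $|\partial|=(-d^2/du^2)^{1/2}$ on $\mathbb R$. Since $|\partial|\sqrt{(r^2-u^2)_+}=1$ on $(-r,r)$, this limit equals
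$$\frac{\theta^2\Delta}{L'^2}\sum_i\frac{m+(i-\frac12)\Delta}{m_i^2}\le\frac{\theta^2}{L'} .\qquad∎$$

**Lemma 7.** *Fix small $\gamma,\delta>0$. Put $\lambda_0=k^{-1-3\gamma}$ and $J_\lambda=[\lambda-k^{-8},\lambda+k^{-8}]$. For large $k$,*
$$\liminf_n\mathbb E\nu_n(J_\lambda)\ge\begin{cases}\exp\big(-(1+2\delta)d\log^2\lambda_0/(4L)\big),&\lambda_0\le\lambda\le k^{-\gamma},\\ \exp(-C\lambda\log k),&k^\gamma\le\lambda\le k.\end{cases}$$

*Proof.* We call the two cases *low* and *high*. The idea is to deform the data near one frequency until an eigenvalue crosses $\lambda$.

*Step 1: the deformation.* Choose a regular $j$ uniformly and independently of $x$. Put $p=\lceil\log^{3/2}k\rceil$ in the low case and $p=\lceil C_3\lambda\rceil$ in the high case. Let $V\subset\mathbb F^M$ consist of the sequences whose real components have the form $\operatorname{Re}(\psi(t)e(-jt))$, with $\psi$ a complex polynomial of degree below $p$. Let $\Pi$ project orthogonally onto $V$, which has real dimension at most $8p$. For $0\le s\le1$ define
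$$x(s)=x-s(I-Q)\Pi x+sx_* ,$$
with $Q$ and $x_*$ chosen as follows.

- In the low case, take $a$ from Lemma 6 with $\theta=\frac12\log(1/\lambda_0)+2\log p$. Translate it to $j$ and multiply it by $e_1$. Let $B$ be the operator of the quadratic form $x\mapsto\frac Mn\int|Xa|^2$ on $V$. Put $Q=(I+B)^{-1/2}$ and $x_*=0$. Since $B$ is a compression of $d$ copies of $\mathcal T_M(|a|^2)$, viewed over $\mathbb R$, we have $\det Q\ge\exp(-(1+\delta)d\theta^2/L-C)$.
- In the high case, put $Q=I/k$ and $x_{*,t}=\sqrt{p/M}\cos(2\pi jt/n)$. Then $\det Q\ge k^{-8p}$.

Put $[u]=\min(\langle u-j\rangle,\langle u+j\rangle)$. As in Lemma 2, the transform of a unit vector of $V$ is at most $p^C/[u]$. Taylor approximation of $e(t(u-j))$ shows that the transform $X^\perp$ of $x-\Pi x$ satisfies
$$\mathbb E\|X^\perp(u)\|^2\le C4^{-p}\quad\text{for }|u-j|\le2p',\qquad p'=cp. \tag{15}$$
It also satisfies $\mathbb E\|X^\perp(u)\|^2\le C$ everywhere.

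*Step 2: typical data.* Let $W$ multiply $v(i)$ by $[i]^{-1/8}$. Let $E$ be the spectral projection of $A$ for $[0,2k^{-\gamma})$ in the low case, and for $(k^\gamma/2,\infty)$ in the high case. Fix a large $\Gamma$. The exponents $C$ below do not depend on it.

With probability at least $1/2$, all of the following hold.

1. $\|\Pi x\|^2+\|\Pi\Sigma^{-1}x\|^2\le Cp$.
2. $\|X(u)\|\le k[u]^{0.01}$ for all $u$. For every $i$, (8) holds on the arc centered at $i$ of length $C_4p[i]^{0.01}$, where $C_4$ is large.
3. $\|W(I+A)E\|\le k^{-\Gamma}$.
4. In the low case, $\int|X^\perp a|^2\le C$. In the high case, $\sum_{|i-j|\le p'}\langle i-j\rangle^2\|S^{\rm Ch}_i(x-\Pi x)\|\le Cp^2$ and $\|X^\perp(j+\upsilon)\|\le1$. Here $\upsilon\in(0,\frac12)$ is fixed with $|D_M(\upsilon)|\ge\frac12$.

Items 1 and 4 follow from (15) and Markov's inequality, and item 2 from (4) and Lemma 1. For item 3, put $F=(I+A)E$. The Lieb–Thirring trace inequality gives $\|WF\|^{16}\le\operatorname{tr}(W^{16}F^{16})$. Its average over $j$ is at most $Cn^{-1}\operatorname{tr}F^{16}$. By Lemma 3(a) and (b), the expectation of this quantity on $\mathcal O$ is smaller than any power of $1/k$.

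*Step 3: the deformation is local.* Assume items 1–4. Then $\|x(s)-x\|^2\le Cp$. So the second inequality of (8), with a smaller constant, persists for $x(s)$ on the arcs of item 2. Hence
$$S_i(s)\succeq cp^{-1}[i]^{-0.01}I. \tag{16}$$
Thus $X(s)$ and $G_i(s)$ are bounded by $k^C[\,\cdot\,]^{0.01}$. By (3), their increments between $s$ and $s'$ are bounded by $k^C|s-s'|[\,\cdot\,]^{-1/2}$.

Write $A=G\mathcal J^*X^*X\mathcal JG$, where $\mathcal J$ has kernel $D(u-i)$. Schur's test with the function $[\,\cdot\,]^{-1/2}$ gives
$$\|[\,\cdot\,]^\alpha\mathcal Jv\|\le C\|[\,\cdot\,]^{\alpha+0.01}v\|\qquad(|\alpha|\le0.4),$$
and the same bound for $\mathcal J^*$. When we telescope $A(s)-A(s')$, one factor gains the exponent $1/2$ and each of the other five loses at most $0.01$. Therefore
$$\|(A(s)-A(s'))W^{-1}\|\le k^C|s-s'|. \tag{17}$$

*Step 4: a test vector at $s=1$.* In the low case, items 1 and 4 and $QBQ\preceq I$ give $a^*R(1)a\le Cp$. By (16), $a^*S(1)a\ge ce^{2\theta}/p$. Their quotient is at most $\lambda_0/2$.

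In the high case with $S=S^{\rm Ch}$, let $a(i)$ be a multiple of $e_1$ of modulus $\langle i-j\rangle$ for $|i-j|\le p'$, and zero otherwise. Since $|D(j+\upsilon-i)|\ge c/\langle i-j\rangle$, the phases can be chosen so that $|a(j+\upsilon)|\ge cp$. The transform of $x_*$ is scalar, is at most $C\sqrt p/[u]$, and has modulus at least $c\sqrt p$ at $j+\upsilon$. So (4) gives $a^*R(1)a\ge cp^3$, while (3) and item 4 give $a^*S(1)a\le Cp^2$. For $S=I$, take $a(i)=0$ for $i\neq j$ instead. In both cases the quotient is at least $cp$, which exceeds $2\lambda$ for large $C_3$.

Let $v_0$ be the unit vector in the direction of $S(1)^{1/2}a$. It satisfies $\|W^{-1}v_0\|\le k^C$. By item 3 and (17), both $\|Ev_0\|$ and $\|A(1)Ev_0\|$ are at most $k^{C-\Gamma}$.

*Step 5: crossing.* Compress $A(s)$ to $\ker E$. Take its least eigenvalue in the low case and its greatest eigenvalue in the high case. At $s=0$ this eigenvalue lies on one side of $\lambda$. By Step 4, tested on $(I-E)v_0$, it lies on the other side at $s=1$. So it equals $\lambda$ at some $s_*$. Let $v\in\ker E$ be a unit eigenvector there.

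By item 3 and (17),
$$\|(A(s_*)-\lambda)v\|=\|E(A(s_*)-A)v\|\le k^{C-\Gamma}.$$
On the other hand, $\|(A-\lambda)v\|\ge k^{-\gamma}$. Hence (17) forces $\|Wv\|\ge k^{-C}$.

For $|s-s_*|\le k^{-\Gamma}$ we still have $\|(A(s)-\lambda)v\|\le k^{C-\Gamma}$. So the spectral projection $E'$ of $A(s)$ for $J_\lambda$ satisfies $\|v-E'v\|\le k^{C+8-\Gamma}$. For large $\Gamma$,
$$\operatorname{tr}(W^{16}E')\ge\|WE'\|^{16}\ge k^{-C}. \tag{18}$$

*Step 6: change of measure.* By Fubini's theorem, there is a fixed $s$ for which items 1–4 and (18) hold with probability at least $k^{-\Gamma}/2$. For each $j$, the map $x\mapsto x(s)$ is affine with Jacobian at least $\det Q$. By item 1, it lowers the Gaussian density by at most a factor $e^{Cp}$.

Thus (18) holds for the undeformed matrix with probability at least $\frac12k^{-\Gamma}e^{-Cp}\det Q$. For that matrix, the average over $j$ of the left side of (18) is at most $C\nu_n(J_\lambda)$. The bounds on $\det Q$ complete the proof. ∎

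### 4.2 Main Results

**Theorem 2.** *Assume (A1) and (A2) with $\sigma+\sigma'>0$. Let $S=I$ or $S=S^{\rm Ch}$, and let $\delta>0$. With high probability,*
$$\log\tau(\varepsilon)\ge(1-\delta)\sqrt{(8/d)\,L\log(1/\varepsilon)} .$$

*Proof.* Take a grid of spacing $k^{-8}$ in the two ranges of Lemma 7, and let $J'_\lambda$ be $J_\lambda$ doubled about its center. By Lemma 3(c), with high probability every $\nu_n(J'_\lambda)$ is at least half of the bound in Lemma 7.

Let $E'$ be the spectral projection for $J'_\lambda$. We claim that, with high probability, for all grid points,
$$n^{-1}\|E'b\|^2\ge k^{-C}\nu_n(J'_\lambda). \tag{19}$$
Given $x$, the vector $n^{-1/2}E'b$ is affine in $(\eta,g)$. Its linear parts are $\sigma E'GT^*/M$ and $-\sigma'n^{-1/2}AE'S^{1/2}$. By Lemma 1, with high probability $S$ has at most $ne^{-ck^2}$ eigenvalues below $c/k^2$. So one of these maps has at least $n\nu_n(J'_\lambda)/2$ real singular values above $k^{-C}n^{-1/2}$. Anderson's inequality and the law of large numbers give (19).

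Let $f$ attain $\rho_k$. We may assume $\rho_k\le1$. By (19), each $J'_\lambda$ contains a point where $|f|\le k^C\rho_k\nu_n(J'_\lambda)^{-1/2}$. On an interval of length $k^{-5}$, Markov's polynomial inequality gives $\max|f'|\le2k^7\max|f|$. So the maximum of $|f|$ on such an interval is at most twice its maximum at these points. It follows that
$$\log|f(\lambda)|\le C\lambda\log k\quad\text{on }[k^\gamma,k],$$
$$\log|f|\le\Upsilon:=\log\rho_k+(1+3\delta)\frac{d\log^2\lambda_0}{8L}\quad\text{on }[\lambda_0,k^{-\gamma}].$$

Let $\mathfrak g$ be the Green function of $\mathbb C\setminus[k^\gamma,k]$ with pole at infinity. The function $\operatorname{Re}\big(\zeta-\sqrt{(\zeta-k^\gamma)(\zeta-k)}\big)$ is bounded and harmonic there, and equals $\zeta$ on the slit. By the maximum principle, for $|\zeta|\le1$,
$$\log|f(\zeta)|\le k\,\mathfrak g(\zeta)+C\log k\,\operatorname{Re}\Big(\zeta-\sqrt{(\zeta-k^\gamma)(\zeta-k)}\Big)\le Ck^{(1+\gamma)/2}\log k .$$

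Now consider the disc $|\zeta|<k^{-\gamma}$, slit along $[\lambda_0,k^{-\gamma}]$. By Beurling's estimate [12, Section 4.5], the harmonic measure $\omega$ of the circle, seen from 0, is at most $C(\lambda_0k^\gamma)^{1/2}=Ck^{-1/2-\gamma}$. Hence
$$0=\log|f(0)|\le(1-\omega)\Upsilon+Ck^{-\gamma/2}\log k,$$
and $\Upsilon\ge-1$. Since $\gamma$ and $\delta$ are arbitrary, with high probability
$$\rho_k\ge\exp\big(-(d+o(1))\log^2k/(8L)\big).$$
The theorem follows from (7). ∎

**Remark 2.** For real and complex signals with $\sigma+\sigma'>0$, the smallest residual in the first $k$ steps with $I$ or $S^{\rm Ch}$ is $\exp(-(1+o(1))\log^2k/(8L))$. The iteration count for $S^\varpi$ is at most the power $\frac12+o(1)$ of the count for $S^{\rm Ch}$. For quaternion signals the corresponding power is $1/\sqrt2+o(1)$.

**Remark 3.** The covariance of the signal enters only through the $o(1)$ terms. The theorems are therefore consistent with the large gains from preconditioning reported in [10] at moderate sizes. They do not predict the entries of those tables, which also use a different residual norm.

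## 5 Conclusion

For Gaussian signals with covariance bounded above and below, and a number of samples proportional to the filter length, PCG with T. Chan's preconditioner needs a number of iterations that stays bounded in probability as the order grows. With a noisy target or a random initial guess, this number is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, and we have found the constant for real and complex signals. The circulant $S^\varpi$ halves the upper bound on the exponent.

Three questions remain open: the exact constant for quaternion signals, the lower bound for noiseless prediction started from zero, and the extension to non-Gaussian signals.
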